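\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\def\RR{\mathbb R}
\def\Sp{\mathbb S}
\def\A{\mathbb A}
\def\E{\mathcal E}
\def\K{\mathcal K}
\def\He{\mathcal H}
\def\ii{\mathrm i}
\def\dd{\mathrm d}
\def\om{\omega}
\def\ep{\varepsilon}
\def\vphi{\varphi}
\def\wt{\widetilde}

\begin{document}
\title{Resonances of minimal decay under a total mass constraint in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How long can an open resonator in $\RR^d$, $d\ge2$, store a wave if the amount of its material is fixed, but the material may be spread over a large region? We consider the equation $-\Delta y=\om^2(1+B)y$ with $0\le B\le b$ and $\|B\|_1\le m$. We prove that a resonance $\alpha-\ii\beta$ whose lifetime $1/\beta$ exceeds the diameter of the structure satisfies $\ln(\alpha/\beta)\le(2+b+\alpha^dm)^\kappa$, where $\kappa$ depends on $d$ only. Neither the size nor the shape of the structure enters this bound. Thin rings reach $\ln(\alpha/\beta)\ge c\,\alpha^dm$, so the bound has the right form, although we do not find the best $\kappa$. The result follows from an effective limiting absorption principle: a real potential with $\|V\|_1+\|V\|_\infty\le N$, $N\ge2$, amplifies no bounded wave of unit frequency by more than $\exp(N^\kappa)$. The proof follows the maxima of the solution under a sequence of Carleman weights. Along this sequence the gradient of the weight grows or the mass near the maximum decreases.
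\end{abstract}

\noindent MSC-classes: 35B34, 35P25, 35B60, 49R05

\tableofcontents

\section{Introduction}

A piece of dielectric in a homogeneous medium is the simplest open resonator. In the scalar model it is described by a compactly supported function $B\ge0$. Its free oscillations $e^{-\ii\om t}y(x)$ are given by the outgoing solutions of
\begin{equation}\label{e eq}
-\Delta y=\om^2(1+B(x))\,y,\qquad x\in\RR^d .
\end{equation}
The numbers $\om=\alpha-\ii\beta$ for which such solutions exist are the \emph{resonances} of $B$. Here $\alpha$ is the frequency, $\beta$ is the decay rate, and $\alpha/(2\beta)$ is the quality factor.

Minimization of decay rates goes back to Harrell and Svirsky \cite{HS86,S87}. Numerical and analytical results can be found in \cite{HBKW08,OW13,KKV20}. Karabash \cite{Ka14} studied the Pareto frontier of minimal decay for a string under a \emph{total mass constraint}. He proved that optimal strings consist of finitely many point masses and computed the frontier for small frequencies. He also pointed out that this problem is a way to estimate resonances in terms of $\|B\|_1$.

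We seek such an estimate for $d\ge2$. Point masses are no longer available there, so we keep a bound on the contrast and work with the admissible family
\begin{equation}\label{e A}
\A:=\{B\in L^\infty(\RR^d)\ :\ 0\le B\le b,\ \ \|B\|_1\le m,\ \ \diam\supp B\le\ell\}.
\end{equation}
The number $M:=\alpha^dm$ measures the amount of material on the scale of the wavelength. The question is whether $M$ limits the quality factor when $\ell$ is large. A designer could try to gain by distributing the material among many distant mirrors, lenses and small particles that cancel one another's radiation.

The known estimates do not exclude a large gain. In one dimension, Gronwall's lemma controls solutions by $\|B\|_1$, but it has no direct analogue for $d\ge2$. Osting and Weinstein \cite{OW13} obtain the positivity of the minimal decay rate in a fixed domain by compactness. Burq's exponential bound \cite{B98} was extended to bounded potentials, with a loss, by Klopp and Vogel \cite{KV19} and Shapiro \cite{Sh20}. Their estimate corresponds to $\ln(\alpha/\beta)\le C(\alpha\ell)^{4/3}\ln(\alpha\ell)$. Unique continuation estimates with explicit dependence on Lebesgue norms of the potential \cite{D20,CET24,MZ26} concern a fixed domain, and rescaling puts a positive power of $\ell$ into their exponents.

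Limiting absorption principles under translation invariant assumptions were proved by Goldberg and Schlag \cite{GS04} and by Ionescu and Schlag \cite{IS06}. They rest on the Fredholm alternative and on the absence of positive eigenvalues \cite{IJ03,KT06}, and so give no explicit constants. The effective estimates of Rodnianski and Tao \cite{RT15} assume pointwise decay away from a fixed center. We know of no earlier explicit bound for large potentials that depends on Lebesgue norms alone.

Our main result, Theorem \ref{t main}, says that every resonance of every $B\in\A$ satisfies
\[
\beta\ \ge\ \min\Bigl\{\frac1\ell,\ \alpha\exp\bigl(-(2+b+M)^\kappa\bigr)\Bigr\},\qquad \kappa=\kappa(d).
\]
So either the mode dies out within the time needed to cross the structure, or its quality factor is bounded by the mass and the contrast. Rings attain $\beta\le\alpha e^{-cM}$. The estimate behind this result, Theorem \ref{t amp}, does not involve $\ell$ at all.

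The difficulty is the following. A Carleman weight absorbs a strong scatterer only if its gradient is large there. If the gradient is large on the whole structure, the weight varies by at least $\alpha\ell$, and this variation appears in the final exponent. We therefore start with a very small gradient and raise it only near points selected by the solution.

Section \ref{s statement} states the results. Section \ref{s cone} gives a weighted estimate, uniform over all scales, for solutions with a small far field. Section \ref{s peaks} introduces \emph{peaks}, which are stable local maxima of a weighted solution. It contains the main new step, Lemma \ref{l succ}: every peak contains a smaller one that carries half of the mass, or is more stable, or has a larger gradient. In Section \ref{s proofs} this step is repeated $O(\ln M)$ times. Rings are treated in Section \ref{s ring}.

Several tools are adapted from earlier work. Choosing the weight according to the solution, and using the disjointness of the regions where the weighted solution concentrates, is an idea of Wolff \cite{W92}. The kernels of Section \ref{s cone} are smoothed versions of Faddeev's Green function \cite{F66}. The Carleman estimate of the Appendix combines H\"ormander's commutator argument \cite{H85} with a parametrix in the manner of \cite{KT06} and with norms of the type used in \cite{HT13}.

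\medskip\noindent\textbf{Notation.} Throughout, $d\ge2$ and $x=(x_1,x')\in\RR\times\RR^{d-1}$. The unit sphere is $\Sp$, its surface measure is $\dd\sigma$, and $\widehat f(\xi)=\int e^{-\ii\xi\cdot x}f(x)\dd x$. We put
\[
q=\frac{d+1}2,\qquad p=\frac{2(d+1)}{d+3},\qquad p'=\frac{2(d+1)}{d-1},\qquad\text{so that}\quad \frac1p-\frac1{p'}=\frac1q .
\]
A real symmetric matrix $Q$ is identified with the form $Q(X)=QX\cdot X$, and $\|Q\|$ is its operator norm. We set $\Gamma(z)=|z|^{1-d}$ for $|z|\le1$ and $\Gamma(z)=|z|^{-1/2}$ for $|z|>1$. The letters $C,c$ denote positive constants that depend on $d$ only (in Section \ref{s ring}, on $d$ and $b$).

\section{The optimization problem and the main estimates}\label{s statement}

\subsection{Resonances of multidimensional structures}

For $\re\om>0$, the outgoing fundamental solution of $-\Delta-\om^2$ is
\[
G_\om(z)=\frac\ii4\Bigl(\frac{\om}{2\pi|z|}\Bigr)^{d/2-1}H^{(1)}_{d/2-1}(\om|z|).
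\]
We write $G=G_1$ and recall that
\begin{equation}\label{e G}
|G_\om(z)|\le C\,\Gamma(z)e^{|\im\om||z|}\ \ \text{for } |\om-1|\le\tfrac34,\qquad
\im G(z)=\frac{1}{4(2\pi)^{d-1}}\int_\Sp e^{\ii\xi\cdot z}\dd\sigma(\xi).
\end{equation}
A number $\om$ with $\re\om>0$ is a \emph{resonance} of $B\in\A$ if the equation $y=\om^2G_\om*(By)$ has a nontrivial continuous solution. In this case $t\om$ is a resonance of $B(t\,\cdot)$ for every $t>0$. Resonances satisfy $\im\om<0$. Indeed, Green's formula excludes $\im\om>0$, and Theorem \ref{t amp} below excludes real $\om$.

\subsection{Minimal decay rate and amplification}

\begin{defn}[cf.\ \cite{Ka14}]
For $\alpha>0$, the \emph{minimal decay rate} $\beta_{\min}(\alpha)$ is the infimum of those $\beta$ for which $\alpha-\ii\beta$ is a resonance of some $B\in\A$.
\end{defn}

\begin{thm}\label{t main}
Let $\alpha,b,m,\ell>0$ and $M=\alpha^dm$.

\textup{(i)} There is $\kappa=\kappa(d)$ such that
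\[
\beta_{\min}(\alpha)\ge\min\bigl\{\ell^{-1},\ \alpha\exp\bigl(-(2+b+M)^\kappa\bigr)\bigr\}.
\]

\textup{(ii)} There are $c,M_0>0$, depending on $d$ and $b$, such that $\beta_{\min}(\alpha)\le\alpha e^{-cM}$ whenever $M_0\le M\le\alpha\ell$.
\end{thm}

In particular, for fixed $b$, large $M$, and all sizes in the range $M\le\alpha\ell\le e^M$,
\[
cM\ \le\ \ln\frac{\alpha}{\beta_{\min}(\alpha)}\ \le\ (2M)^\kappa .
\]
Statement (i) is derived from an estimate at a real frequency.

\begin{thm}\label{t amp}
There is $\kappa=\kappa(d)$ with the following property. Let $V$ be real-valued and $\|V\|_1+\|V\|_\infty\le N$, where $N\ge2$. Then for every $y_0\in L^\infty(\RR^d)$ the equation $y=y_0+G*(Vy)$ has a unique bounded solution, and
\[
\|y\|_\infty\le\exp(N^\kappa)\,\|y_0\|_\infty .
\]
\end{thm}

Taking $y_0=G*f$, we see that the outgoing resolvent $(-\Delta-V-1-\ii0)^{-1}$ maps $L^1\cap L^\infty$ to $L^\infty$ with norm at most $C\exp(N^\kappa)$. Theorem \ref{t amp} follows in turn from a quantitative form of Rellich's uniqueness theorem, in which $V$ may be complex.

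\begin{thm}\label{t rel}
There are $\kappa_0$ and $N_0$, depending on $d$ only, such that the following holds. Let $N\ge N_0$, $T=N^{\kappa_0}$, and $\|V\|_1+\|V\|_\infty\le N$. Then there are no functions $u$, $f$, $f_0$ with
\begin{equation}\label{e hyp}
\begin{gathered}
u=G*f,\qquad f=Vu+f_0,\qquad \|u\|_\infty=1,\\
\|f_0\|_1+\|f_0\|_\infty+\|\widehat f\,\|_{L^2(\Sp)}\le e^{-4T}.
\end{gathered}
\end{equation}
\end{thm}

The proofs are given in Sections \ref{s proofs} and \ref{s ring}.

\section{Properties of solutions with a small far field}\label{s cone}

If $\widehat f$ is small on $\Sp$, then $G*f$ hardly changes when a superposition of plane waves is subtracted from $G$. The superposition may be chosen separately for each point at which $G*f$ is evaluated.

\subsection{Fundamental solutions adapted to a half-space}

Let $T\ge1$, $0<\theta\le1/6$, and $0\le a\le1$. With $c_d=\frac\ii2(2\pi)^{1-d}$ and the entire function $\Xi(s)=\pi^{-1/2}\int_{-\infty}^se^{-v^2}\dd v$, put
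\[
\psi(t)=\Xi\Bigl(\frac{\sqrt T}2\Bigl(\frac t\theta-\ii a\Bigr)\Bigr),\qquad
K(z)=G(z)-c_d\int_\Sp\psi(\xi_1)e^{\ii\xi\cdot z}\dd\sigma(\xi).
\]

\begin{lem}\label{l kernel}
One has $|\psi|\le2e^T$ on $\RR$. For every $a'\in[0,1]$ and $z\ne0$,
\[
|K(z)|\le C(\Gamma(z)+\theta)\exp\Bigl\{-\theta a'z_1+\frac T4(a'-a)^2+6Ta'\min(Z,Z^2)\Bigr\}+Ce^{-2T},
\]
where $Z=\theta^2|z|/T$.
\end{lem}

\begin{proof}
Integrating along horizontal lines, we find for $t=\theta(s+\ii v)$ that
\begin{equation}\label{e psi}
\exp\bigl\{T[(v-a)^2-s^2]/4\bigr\}\ \ \text{majorizes}\ \ |\psi(t)|\ \text{ if } s\le0,\ \ \text{and}\ \ |1-\psi(t)|\ \text{ if } s\ge0 .
\end{equation}
This gives the first assertion. Put
\[
F(t)=(1-t^2)^{(d-3)/2}\int_{\Sp^{d-2}}\exp\bigl\{\ii tz_1+\ii\sqrt{1-t^2}\;\eta\cdot z'\bigr\}\dd\eta ,
\]
so that $K=G-c_d\int_{-1}^1\psi F\,\dd t$. Let $g=\theta a'$. Let $\Pi_+$ be the polygonal path with successive vertices $\ii g$, $3\theta+\ii g$, $3\theta$, $1$. Let $\Pi_-$ be its mirror image, oriented from $-1$ to $\ii g$. By Cauchy's theorem,
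\begin{equation}\label{e split}
K=K_0+c_d\int_{\Pi_+}(1-\psi)F-c_d\int_{\Pi_-}\psi F,\qquad K_0:=G-c_d\int_0^1F+c_d\int_0^{\ii g}F .
\end{equation}

We claim that $|K_0(z)|\le C(\Gamma(z)+g)e^{-gz_1}$. The term $\int_0^1F$ is the integral of $e^{\ii\xi\cdot z}$ over a hemisphere. In polar coordinates with the pole $z/|z|$, each meridian meets the hemisphere in an arc. Van der Corput's lemma on these arcs bounds the term by $C(1+|z|)^{-1/2}$. Next, $|F(\ii s)|\le C(1+s)^de^{-sz_1}$ for $s\ge0$. These bounds and (\ref{e G}) prove the claim when $gz_1\le1$. For $z_1>0$, the Fourier transform in $z'$ gives Weyl's formula $G=c_d\int_0^1F-c_d\int_0^{\ii\infty}F$. So, when $gz_1>1$,
\[
|K_0(z)|\le C\int_g^\infty(1+s)^de^{-sz_1}\dd s\le Cz_1^{-1}e^{-gz_1}\le Cg\,e^{-gz_1}.
\]

It remains to estimate the integrals over $\Pi_\pm$. If $t=\theta(s+\ii v)$ with $|s|\le3$ and $0\le v\le1$, then $|\im\sqrt{1-t^2}|\le2\theta^2|s|v$. By (\ref{e psi}), the integrands at such points are at most $Ce^{W(s,v)}$, where
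\[
W(s,v)=-\theta vz_1+T\bigl[(v-a)^2/4+2|s|vZ-s^2/4\bigr].
\]
On the upper horizontal segments $v=a'$, and $2|s|a'Z-s^2/4\le6a'\min(Z,Z^2)$. On the vertical segments $W$ is convex in $v$, so it is largest at $v=a'$ or at $v=0$. Also $W(\pm3,0)\le-2T$. All these segments have length at most $3\theta$. Finally, the real segments contribute at most $Ce^{-2T}$ by (\ref{e psi}).
\end{proof}

\subsection{Decay outside a cone}

Let $0<\gamma\le1$ and $w>0$. For $\eta$ in the open unit ball of $\RR^{d-1}$, put $H(\eta)=w/(1-|\eta|^2)$, and define
\[
\lambda(x)=\sup_{|\eta|<1}\frac{x_1+\gamma\,\eta\cdot x'}{H(\eta)},\qquad \phi(x)=\min\{1,(2-\lambda(x))_+\}.
\]
Since $H\ge w$, and $H=4w/3$ for $|\eta|=1/2$, we have
\begin{equation}\label{e phi}
\phi(x)=1\ \text{ if }\ x_1+\gamma|x'|\le w,\qquad \phi(x)=0\ \text{ if }\ x_1+\tfrac\gamma2|x'|\ge3w .
\end{equation}

\begin{prop}\label{p cone}
There is $C_0=C_0(d)$ with the following property. Let $T\ge1$, $w\ge C_0T/\gamma$, and $\Psi=T\phi^2$. Then for all $f\in L^1\cap L^\infty$ and $x\in\RR^d$,
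\[
e^{-\Psi(x)}|G*f(x)|\le C\int\Bigl(\Gamma(x-y)+\frac Tw+e^{-T}\Bigr)e^{-\Psi(y)}|f(y)|\,\dd y+Ce^T\|\widehat f\,\|_{L^2(\Sp)} .
\]
\end{prop}

\begin{proof}
If $\lambda(x)\le1$, then $\Psi(x)=\max\Psi$, and (\ref{e G}) suffices. Let $\lambda(x)>1$. The supremum defining $\lambda(x)$ is then attained at some $\eta$. Write $H=H(\eta)$, $\nabla H=\nabla H(\eta)$, and $n=(1,\gamma\eta)$. Then
\begin{equation}\label{e crit}
n\cdot x=\lambda(x)H,\qquad \gamma x'=\lambda(x)\nabla H .
\end{equation}
Take the kernel $K$ of Lemma \ref{l kernel} with the first axis turned along $n$ and with
\[
\theta=4T|n|/H\le6T/w,\qquad a=\phi(x)/2 .
\]
We have $|(G-K)*f|\le Ce^T\|\widehat f\,\|_{L^2(\Sp)}$. For $z=x-y$ we apply the lemma with $a'=\phi(y)/2$. Since $0\le\Psi\le T$, it is enough to check that
\begin{equation}\label{e goal}
-2\phi(y)\frac{n\cdot z}H+\frac{(\phi(y)-\phi(x))^2}{16}+3\phi(y)\min(Z,Z^2)\le\phi(x)^2-\phi(y)^2 .
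\end{equation}
This is clear if $\phi(y)=0$. Otherwise put $\lambda_*=2-\phi(y)=\max\{\lambda(y),1\}$ and
\[
D_1=\phi(y)-\phi(x),\qquad D_2=(\lambda(x)-2)_+,\qquad D_3=\lambda_*-n\cdot y/H\ge0 .
\]
Then $\lambda(x)-\lambda_*=D_1+D_2$ and $n\cdot z=H(D_1+D_2+D_3)$. As $\phi(x)^2-\phi(y)^2=D_1^2-2\phi(y)D_1$, inequality (\ref{e goal}) will follow from
\begin{equation}\label{e goal2}
\min(Z,Z^2)\le(D_1^2+D_2+D_3)/4 .
\end{equation}

For $|v|\le w/(4H)$, the inequality $\lambda(y)\le\lambda_*\le2$ and Taylor's formula give
\[
n\cdot y+\gamma\,v\cdot y'\le\lambda_*H(\eta+v)\le\lambda_*(H+v\cdot\nabla H)+CH^3w^{-2}|v|^2 .
\]
Thus $v\cdot(\gamma y'-\lambda_*\nabla H)\le HD_3+CH^3w^{-2}|v|^2$. Take $|v|=\frac w{4H}\min(1,\sqrt{D_3})$, or let $v\to0$ if $D_3=0$. This gives
\[
|\gamma y'-\lambda_*\nabla H|\le CH^2w^{-1}(D_3+\sqrt{D_3}).
\]
We combine this with (\ref{e crit}), $|\nabla H|\le2H^2/w$, and $|z|\le|n\cdot z|+2|z'|$. Since $Z\le32T|z|/H^2$, we obtain
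\[
Z\le\frac{CT}{\gamma w}\bigl[(D_2+D_3)+(|D_1|+\sqrt{D_3})\bigr].
\]
For large $C_0$ the factor before the bracket is at most $1/8$. Then $Z\le(D_2+D_3)/4$ or $Z^2\le(D_1^2+D_3)/8$. This proves (\ref{e goal2}).
\end{proof}

\section{Peaks and their perturbations}\label{s peaks}

From here to the end of Subsection \ref{ss count}, we suppose that $\|V\|_1+\|V\|_\infty\le N$ and that (\ref{e hyp}) holds with $T=N^{\kappa_0}$. Then $u\in C^1\cap W^{2,2}_{\mathrm{loc}}$ and
\begin{equation}\label{e u}
\Delta u+u=-Vu-f_0 .
\end{equation}
The number $\kappa_0$ will be fixed at the end. The constants $C,c$, including those in exponents, do not depend on it. We always assume that $N$ is large in terms of $d$ and $\kappa_0$.

For $k\in\RR^d\setminus\{0\}$, put $\nu_k=|k|/\sqrt{1+|k|^2}$. Let $L_k$ be the matrix that multiplies $k$ by $|k|$ and multiplies vectors orthogonal to $k$ by $\nu_k|k|$. Thus
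\begin{equation}\label{e Lk}
|L_kx|^2=\frac{(k\cdot x)^2+|k|^4|x|^2}{1+|k|^2}.
\end{equation}
Let $\K$ be the set of quadratic forms $Q$ such that
\[
Q(X)+Q(Y)\ge\|Q\|/4\qquad\text{for all orthonormal pairs } X,Y .
\]
It is a convex cone, and it is invariant under orthogonal changes of variables. The next definition involves two small constants $\delta$ and $\ep$ that depend on $d$ only. We choose $\delta$ first and $\ep$ after it.

\begin{defn}\label{d peak}
Let $u(x_0)\ne0$, $k\ne0$, $S>0$, and $0<h\le\ep^2$. Put $X=L_k(x-x_0)/S$ and $\E=\{x:|X|\le1\}$. We call $(x_0,k,S,h)$ a \emph{peak} if there is $Q\in\K$ with $\|Q\|\le\delta\sqrt h$ such that
\begin{equation}\label{e peak}
|u(x)|\exp\bigl\{k\cdot(x-x_0)+S\,[\,Q(X)+h|X|^2\,]\bigr\}\le|u(x_0)|\qquad\text{for all } x\in\E .
\end{equation}
The \emph{mass} of the peak is $\int_\E|V|^q\dd x$.
\end{defn}

So $k$ is the gradient of the weight, $S$ is the size of the weight on the ellipsoid $\E$, and $h$ measures the stability of the maximum.

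\subsection{A lower bound on the mass of a peak}

\begin{prop}\label{p mass}
Let $\kappa_1\ge1$ and $\kappa_0\ge40\kappa_1$. Suppose that a peak satisfies
\begin{equation}\label{e range}
TN^{-\kappa_1}\le S\le T,\quad h\ge N^{-\kappa_1},\quad N^{-\kappa_1}\le|k|\le N^{\kappa_1},\quad |u(x_0)|\ge e^{-2T}.
\end{equation}
Then its mass is at least $N^{-4q}\min\{|k|,|k|^{4q}\}$.
\end{prop}

We use the following Carleman estimate, which is proved in the Appendix.

\begin{lem}\label{l carl}
Let $\vphi(y)=\eta\cdot y+\frac12\He(y)$, where $\He$ is a quadratic form. Let $r>0$ and $\tau=(r^2+|\eta|^2)^{1/2}$. Suppose that $\Lambda$ is large in terms of $d$, that $\|\He\|\le\Lambda$, $|\eta|\ge\tau/\Lambda$, $\tau\ge\Lambda^4$, and that
\begin{equation}\label{e psc}
\He(\xi)+\He(\eta)\ge\tau^2\qquad\text{whenever }\ \xi\perp\eta,\ \ |\xi|=\tau .
\end{equation}
Then every $v\in W^{2,2}(\RR^d)$ supported in the unit ball satisfies
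\[
\|e^\vphi v\|_{p'}\le C\Lambda^2\tau^{-1/q}\ln\tau\;\|e^\vphi(\Delta+r^2)v\|_p .
\]
\end{lem}

\begin{proof}[Proof of Proposition \ref{p mass}]
Put $\nu=\nu_k$, $\mu=\|Q\|+h\le1$, and $Q_1=Q+(h-\mu/16)I$. Then $\|Q_1\|\le2\mu$, and $Q_1(X)+Q_1(Y)\ge\mu/8$ for orthonormal pairs. Let
\[
r=\frac1{\nu|k|}\sqrt{\frac{NS}\mu},\qquad v(y)=\frac{u(x_0+ry)}{u(x_0)},\qquad \eta=rk,\qquad \He(y)=\frac{2r^2}S\,Q_1(L_ky),
\]
and let $\vphi$ and $\tau$ be as in Lemma \ref{l carl}. Then $|\eta|=\nu\tau$ and $\tau=\nu^{-2}\sqrt{NS/\mu}$. With $\Lambda=4N/\nu^2$ we have $\|\He\|\le\Lambda$ and $\nu\ge1/\Lambda$. By (\ref{e range}), $\Lambda^4\le\tau\le T/2$, and the ball $|x-x_0|\le r$ lies in $\E$. If $\xi\perp\eta$ and $|\xi|=\tau$, then $L_k\xi$ and $L_k\eta$ are orthogonal and have the same length $\nu|k|\tau$. Hence $\He(\xi)+\He(\eta)\ge N\tau^2/4$, and Lemma \ref{l carl} applies.

By (\ref{e peak}), $e^\vphi|v|\le e^{-N|y|^2/16}$ in the unit ball. There $|\vphi|,|\nabla\vphi|\le T$, and (\ref{e u}) gives
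\[
e^\vphi\,|(\Delta+r^2)v+r^2V(x_0+ry)\,v|\le r^2e^{-T}.
\]
The interior gradient estimate for Poisson's equation, used on balls of radius $1/T$, yields
\[
e^\vphi|\nabla v|\le T^Ce^{-N|y|^2/16}\qquad\text{for } |y|\le3/4 .
\]
Take a smooth cutoff $\chi$ that equals $1$ for $|y|\le1/2$ and $0$ for $|y|\ge3/4$, and put $J=\|e^\vphi\chi v\|_{p'}$. Since $v(0)=1$, the gradient bound gives $J\ge T^{-C}$. On the other hand, Lemma \ref{l carl}, H\"older's inequality and the identity $2-d/q=1/q$ give
\[
J\le C\Lambda^2\ln\tau\,\Bigl(\frac r\tau\int_\E|V|^q\Bigr)^{1/q}J+T^Ce^{-N/64}.
\]
As $T$ is a fixed power of $N$, the last term is less than $J/2$. So the coefficient of $J$ on the right is at least $1/2$. Using $\ln\tau\le N$ and $\tau/r=\sqrt{1+|k|^2}$, we get
\[
\int_\E|V|^q\ge c\,N^{-3q}\nu^{4q}\sqrt{1+|k|^2}.
\]
This implies the assertion.
\end{proof}

\subsection{The successor of a peak}

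\begin{lem}\label{l succ}
Let $\delta$, and then $\ep$, be small enough. For every peak $(x_0,k,S,h)$ there is a peak $(\wt x,\wt k,\wt S,\wt h)$ whose ellipsoid lies in $\E$, which satisfies
\begin{equation}\label{e succ}
\ep^2S\le\wt S\le\frac S2,\qquad \wt h\ge\ep^3h,\qquad \Bigl|\frac{|\wt k|}{|k|}-1\Bigr|\le\ep,\qquad |u(\wt x)|\ge e^{-S}|u(x_0)|,
\end{equation}
and which has one of the following properties:

\textup{(a)} its mass is at most half of the mass of the original peak;

\textup{(b)} $\wt h=2h$;

\textup{(c)} $\wt h\ge h$ and $|\wt k|\ge(1+\ep^2)|k|$.
\end{lem}

\begin{proof}
\emph{Step 1. We put a narrow well just behind the maximum.} Let $k^\circ=k/|k|$, and regard $U=S^{-1}\ln|u/u(x_0)|$ as a function of $X$. Put
\[
s(X)=\bigl(|X+\ep k^\circ|^2+\ep^2\bigr)^{1/2},\qquad \Phi(X)=k^\circ\cdot X+Q(X)+\frac h8\,s(X)^{1/2}.
\]
Let $\wt X$ maximize $U+\Phi$ over $|X|\le1$, and let $\wt x$ be the corresponding point. This function is positive at $0$, and by (\ref{e peak}) it is at most $h(1/4-|X|^2)$. Hence $|\wt X|\le1/2$. Moreover $U(\wt X)\ge-\Phi(\wt X)\ge-1$, which is the last inequality in (\ref{e succ}).

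Write $\wt s=s(\wt X)\in[\ep,1]$ and $\mu=h\wt s^{\,-3/2}\ge h$. Then $\nabla\Phi(\wt X)=k^\circ+\zeta$, where
\begin{equation}\label{e zeta}
\zeta=2Q\wt X+\frac\mu{16}(\wt X+\ep k^\circ),\qquad |\zeta|\le\delta\sqrt h+\mu\wt s\le\delta\ep+\ep^{3/2}\le\ep .
\end{equation}
Put $\wt k=L_k(k^\circ+\zeta)$. Then $\bigl||\wt k|/|k|-1\bigr|\le|\zeta|$ and $|\wt k|\ge(1+\zeta\cdot k^\circ)|k|$.

\emph{Step 2. The new maximum is a peak.} The Hessian of $\frac h8s^{1/2}$ at $\wt X$ equals $\frac\mu{16}J$, where $J=I-\frac32vv^{\top}$ with $|v|\le1$. We have $\|J\|=1$ and $J(X)+J(Y)\ge1/2$ for orthonormal pairs. Therefore
\begin{equation}\label{e J}
J+R\in\K\qquad\text{whenever } \|R\|\le1/9 .
\end{equation}
The third derivatives of $s^{1/2}$ are $O(s^{-5/2})$. So there is $c_1\in(0,1/2560)$, independent of $\delta$ and $\ep$, such that for $|Y|\le2c_1\wt s$,
\begin{equation}\label{e taylor}
U(\wt X+Y)+(k^\circ+\zeta)\cdot Y+Q(Y)+\frac\mu{32}\Bigl(J(Y)-\frac{|Y|^2}{100}\Bigr)\le U(\wt X).
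\end{equation}

Since $\wt k\cdot x=k\cdot x+\zeta\cdot L_kx$, formula (\ref{e Lk}) gives $|L_{\wt k}x|=(1+O(|\zeta|))|L_kx|$. By the polar decomposition, $L_kL_{\wt k}^{-1}=(I+O(|\zeta|))\,\Omega$ with an orthogonal matrix $\Omega$.

Let $0<\sigma\le c_1\wt s$ and $\wt S=\sigma S$, and let $Z=L_{\wt k}(x-\wt x)/\wt S$ be the new coordinate. Then $Y=\sigma L_kL_{\wt k}^{-1}Z$, so $|Z|\le1$ implies $|Y|\le2\sigma$. Multiply (\ref{e taylor}) by $S$. The linear term becomes $\wt k\cdot(x-\wt x)$, and the quadratic terms become
\[
\wt S\,\sigma\Bigl[Q+\frac\mu{32}(J+R)\Bigr](\Omega Z),\qquad \|R\|\le\frac1{100}+C|\zeta|\Bigl(1+\frac{\|Q\|}\mu\Bigr).
\]
By (\ref{e zeta}), $|\zeta|\,\|Q\|\le(\delta^2+\ep)\mu$. So $\|R\|\le1/20$ for small $\delta$ and $\ep$. Put
\[
\wt h=\frac{\sigma\mu}{640},\qquad \wt Q(Z)=\sigma\Bigl[Q+\frac\mu{32}\Bigl(J+R-\frac I{20}\Bigr)\Bigr](\Omega Z).
\]
Then (\ref{e peak}) holds for the new data, and $\wt Q\in\K$ by (\ref{e J}). Suppose that $\wt h\le\ep^2$. As $\sigma\le1/2560$ and $\mu\ge h$, we get for $\ep\le\delta/80$
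\[
\|\wt Q\|\le\sigma\delta\sqrt h+40\wt h\le(\delta/2+40\ep)\sqrt{\wt h}\le\delta\sqrt{\wt h}.
\]
Thus $(\wt x,\wt k,\sigma S,\sigma\mu/640)$ is a peak whenever
\begin{equation}\label{e sigma}
0<\sigma\le c_1\wt s\qquad\text{and}\qquad \sigma\mu/640\le\ep^2 .
\end{equation}
Its ellipsoid lies in $\{|X-\wt X|\le2\sigma\}\subset\E$.

\emph{Step 3. The case $|\wt X|>\ep/4$.} Take $\sigma=\ep^2$. Since $h\le\mu\le\ep^{-3/2}h$, conditions (\ref{e sigma}) and (\ref{e succ}) hold. Restricting (\ref{e peak}) to $|X|\le\sigma$ gives a second peak $(x_0,k,\sigma S,\sigma h)$, with the form $\sigma Q$. It also satisfies (\ref{e succ}). The two ellipsoids are disjoint because $3\sigma<\ep/4$. So one of the two peaks has property (a).

\emph{Step 4. The case $|\wt X|\le\ep/4$.} Now $\ep\le\wt s\le2\ep$. Choose $\sigma$ so that $\wt h=\min\{2h,\ep^2\}$. Then $\ep^{3/2}\le\sigma\le C\ep^{3/2}$, so (\ref{e sigma}) and (\ref{e succ}) hold for small $\ep$. If $h\le\ep^2/2$, we have (b). If $h>\ep^2/2$, then $\mu\ge c\ep^{1/2}$, and (\ref{e zeta}) gives
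\[
\zeta\cdot k^\circ\ge\frac{3\ep\mu}{64}-\frac{\delta\ep^2}2\ge\ep^2 .
\]
This is (c).
\end{proof}

We decrease $\ep$ further, if necessary, so that
\begin{equation}\label{e eps}
8q\,\ep\,\bigl(1+3\log_2(1/\ep)\bigr)\le1/2 .
\end{equation}

\section{The resonance-free region}\label{s proofs}

\subsection{Existence of a first peak}

\begin{prop}\label{p first}
Let $\kappa_0\ge6d+3$. Then there is a peak with
\[
TN^{-C}\le S\le T/8,\qquad h\ge N^{-C},\qquad N^{-C}\le|k|\le1,\qquad |u(x_0)|\ge e^{-T}.
\]
\end{prop}

\begin{proof}
\emph{Step 1. Active cubes.} Tile $\RR^d$ by unit cubes. Call a cube \emph{heavy} if the integral of $|V|$ over it is at least $N^{-6d}$. The number $n$ of heavy cubes is at most $N^{6d+1}$. Let $V_0$ be the part of $V$ outside them. Then
\begin{equation}\label{e light}
\Gamma*|V|\le CN,\qquad \Gamma*|V_0|\le C/N .
\end{equation}
Indeed, in the second convolution each of the regions $|z|\le N^{-2}$ and $|z|\ge N^4$ contributes at most $C/N$. The remaining region meets at most $CN^{4d}$ cubes, and $\Gamma\le N^{2d-2}$ there.

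Call the maximum of $|u|$ over a cube its \emph{amplitude}. By (\ref{e hyp}) and (\ref{e light}), some heavy cube has amplitude at least $c/N$. Put $T_1=T/(n+2)\ge N$. For some $t\in\{T_1,2T_1,\dots,(n+1)T_1\}$, no heavy cube has its amplitude in $(e^{-t-T_1},e^{-t}]$. Note that $t+T_1\le T$. Call a heavy cube \emph{active} if its amplitude exceeds $e^{-t}$. Active cubes exist, since $e^{-t}<c/N$.

\emph{Step 2. Smallness outside a cone.} Let $\gamma=N^{-12d-3}$. For fixed $z\ne0$, the vectors $\xi\in\Sp$ with $|\xi\cdot z|<\gamma|z|$ form a set of measure at most $C\gamma$. Since $n^2\gamma\le1/N$, we can rotate the coordinates so that $|z_1|\ge\gamma|z|$ for all differences $z$ of centers of active cubes. Move the origin to the active center with the largest first coordinate, and put $w=N^2T/\gamma$. Then all active cubes lie in $\{x_1+\gamma|x'|\le w\}$.

Apply Proposition \ref{p cone} to $f=V_0u+(V-V_0)u+f_0$. On active cubes $\Psi=T$ by (\ref{e phi}). So $e^{-\Psi}|u|\le e^{-t-T_1}$ on all heavy cubes. With (\ref{e light}) we obtain
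\[
\|e^{-\Psi}u\|_\infty\le\frac CN\|e^{-\Psi}u\|_\infty+CNe^{-t-T_1}+Ce^{-3T}.
\]
The first term on the right is absorbed. By (\ref{e phi}),
\begin{equation}\label{e outside}
|u|\le CNe^{-t-T_1}\quad\text{outside the cone }\ \mathcal C=\{x_1+\tfrac\gamma2|x'|<3w\}.
\end{equation}

\emph{Step 3. A maximum near the vertex.} Put $\rho=Nnw/\gamma$ and
\[
\vphi(x)=T_1\Bigl(\frac{x_1}{16w}+\frac{|x|^2}{4\rho^2}\Bigr),\qquad \mathcal D=\{x_1\le4w,\ |x|\le\rho\}.
\]
Then $\vphi\le T_1/2$ on $\mathcal D$. Let $x_0$ maximize $e^\vphi|u|$ over $\mathcal D$. The active cube at the origin shows that the maximum is at least $e^{-t-1}$. Hence $|u(x_0)|\ge e^{-T}$, and $x_0\in\mathcal C$ by (\ref{e outside}). The first coordinate of $x_0$ is at least $-48(n+2)w$, since otherwise $\vphi(x_0)\le-2T$. Consequently $|x_0|\le Cnw/\gamma\le\rho/2$, and the ball $|x-x_0|\le w$ lies in $\mathcal D$.

Let $k=\nabla\vphi(x_0)$. Then $T_1/(32w)\le|k|\le T_1/(8w)$, and on this ball
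\[
|u(x)|\exp\bigl\{k\cdot(x-x_0)+T_1|x-x_0|^2/(4\rho^2)\bigr\}\le|u(x_0)|.
\]
Take $S=\nu_k|k|w$. Then $S|X|/|k|\le|x-x_0|\le w|X|$. So (\ref{e peak}) holds with $Q=0$ and $h=\min\{\ep^2,\,T_1S/(4\rho^2|k|^2)\}$. The stated bounds follow, because $T_1/T$, $w/T$ and $\rho/T$ lie between $N^{-C}$ and $N^C$.
\end{proof}

\subsection{Proof of Theorem \ref{t rel}}\label{ss count}

Start from the peak of Proposition \ref{p first} and apply Lemma \ref{l succ} $j$ times. Label each step by one of the properties (a), (b), (c) that it has. Let $j=j_a+j_b+j_c$ accordingly, and let $(x_0,k,S,h)$ be the last peak. We have $1\ge h\ge N^{-C}\ep^{3j_a}2^{j_b}$. Therefore
\begin{equation}\label{e jb}
j_b\le C\ln N+3j_a\log_2(1/\ep).
\end{equation}
By (\ref{e succ}), (\ref{e jb}) and (\ref{e eps}),
\[
\ln|k|\ \ge\ \frac{\ep^2}2j_c-2\ep(j_a+j_b)-C\ln N\ \ge\ \frac{\ep^2}2j_c-\frac{j_a}{8q}-C\ln N .
\]
Hence
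\[
\ln\min\{|k|,|k|^{4q}\}\ge\frac{\ep^2}2j_c-\frac{j_a}2-C\ln N .
\]
The mass of the last peak is at most $N^q2^{-j_a}$. So, if the conclusion of Proposition \ref{p mass} holds for this peak, then
\[
\frac{\ep^2}2j_c+\Bigl(\ln2-\frac12\Bigr)j_a\le C\ln N .
\]
Together with (\ref{e jb}) this gives $j\le C_*\ln N$, where $C_*$ depends on $d$ only.

Now take $j=\lfloor C_*\ln N\rfloor+1$. By (\ref{e succ}), the last peak satisfies the first three conditions in (\ref{e range}) with some $\kappa_1=\kappa_1(d)$. It also satisfies the fourth, since the sum of the numbers $S$ along the sequence is at most $T/4$. Fix $\kappa_0=\max\{40\kappa_1,6d+3\}$. For large $N$, Proposition \ref{p mass} applies and gives $j\le C_*\ln N$. This contradiction proves the theorem. \qed

\subsection{Proofs of Theorem \ref{t amp} and of Theorem \ref{t main} (i)}\label{ss final}

It is enough to prove Theorem \ref{t amp} for large $N$, as the other values are covered by increasing $\kappa$. Let $y$ be a bounded solution, and put $f=Vy$, $u=y-y_0$, $f_0=Vy_0$. Suppose that $\|u\|_\infty>e^{9T}\|y_0\|_\infty$, and normalize so that $\|u\|_\infty=1$. Since $V$ is real, so is $\int\overline fy$. Then (\ref{e G}) yields
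\[
c\,\|\widehat f\,\|^2_{L^2(\Sp)}=\im\int\overline f\,(G*f)=-\im\int\overline f\,y_0\le2Ne^{-9T}.
\]
Thus (\ref{e hyp}) holds, contrary to Theorem \ref{t rel}. We conclude that $\|y\|_\infty\le(1+e^{9T})\|y_0\|_\infty$, which gives the estimate and uniqueness. The operator $y\mapsto G*(Vy)$ maps the unit ball of $L^\infty$ to an equicontinuous family that tends to zero uniformly at infinity. So it is compact, and existence follows from the Fredholm alternative. \qed

\medskip
In Theorem \ref{t main} (i) we may assume, by scaling, that $\alpha=1$. Put $N=2+b+M$. Let $\om=1-\ii\beta$ be a resonance of $B\in\A$ with $\beta\le\min\{1/\ell,1/2\}$. Normalize its mode $y$ by $\max_{\supp B}|y|=1$. Applying Cauchy's estimate to (\ref{e G}) on discs of radius $1/(4+4|z|)$, we get
\[
|\om^2G_\om(z)-G(z)|\le C\beta(1+|z|)\,\Gamma(z)\qquad\text{for } |z|\le1/\beta .
\]
Let $y_0$ equal $(\om^2G_\om-G)*(By)$ on $\supp B$, and let it vanish elsewhere. Then $\|y_0\|_\infty\le CN\beta^{1/2}$. The function $\wt y=y_0+G*(By)$ coincides with $y$ on $\supp B$, so $\wt y=y_0+G*(B\wt y)$. Theorem \ref{t amp} gives
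\begin{equation}\label{e last}
1\le CN\beta^{1/2}\exp(N^\kappa).
\end{equation}
This is the assertion, with a larger $\kappa$. \qed

\section{Ring resonators: proof of Theorem \ref{t main} (ii)}\label{s ring}

Exponentially small bending losses of dielectric waveguides are classical \cite{Ma69}, and so is the passage from quasimodes to resonances \cite{TZ98}. We give a direct proof in our setting.

Write $x=(s\cos\vartheta,s\sin\vartheta,x'')$ with $x''\in\RR^{d-2}$. Let $\epsilon=\min\{b,1\}/100$, let $n$ be a large integer, and let $R=n/(1+\epsilon)$. Consider the ring
\[
D=\{R-a\le s\le R,\ \ |x''|\le a\},
\]
where $a=a(d,b)$ is large and fixed. Its volume is at most $Cn$, and its diameter is at most $3n$. Let $\mathcal L$ be the space of functions $e^{\ii n\vartheta}g(s,x'')$ in $L^2(D)$. Let $A(\om)$ be the compact operator $v\mapsto\om^2(G_\om*v)|_D$ on $\mathcal L$. If $I-b'A(\om)$ is not invertible, then $\om$ is a resonance of $b'\mathbf 1_D$.

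\emph{Step 1. Low frequencies are negligible.} For $\im\om>0$,
\[
A(\om)=\int_0^\infty\frac{\om^2P(\rho)}{\rho^2-\om^2}\,\dd\rho,
\]
where $P(\rho)$ has the kernel $(2\pi)^{-d}\rho^{d-1}\int_\Sp e^{\ii\rho\xi\cdot(x-y)}\dd\sigma(\xi)$ and is entire in $\rho$. Shifting the contour by $\ii t$, $t>0$, gives
\[
\Bigl|\int_0^{2\pi}e^{\ii n\vartheta-\ii\zeta\cos\vartheta}\dd\vartheta\Bigr|\le2\pi\exp\bigl(-nt+|\re\zeta|\sinh t+|\im\zeta|\cosh t\bigr).
\]
Fix $t$ with $\sinh t\le(1+\epsilon/2)t$. As $s\le R$ on $D$, there is $\epsilon_1>0$ such that $\|P(\rho)\|\le e^{-cn}$ for $0\le\re\rho\le1$ and $|\im\rho|\le2\epsilon_1$.

Let $A_0(\om)$ be the part of the integral over $\rho\ge1$. Put $\om_1=(4+4b)^{-1/2}$ and $\om_2=1-\epsilon$, and let $\mathcal R$ be the rectangle $\om_1\le\re\om\le\om_2$, $|\im\om|\le\epsilon_1$. We deform $[0,1]$ into a path that passes below $\mathcal R$ and continue analytically in $\om$. This gives
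\begin{equation}\label{e AA0}
\|A(\om)-A_0(\om)\|\le Ce^{-cn},\qquad \om\in\mathcal R .
\end{equation}

\emph{Step 2. The self-adjoint problem.} For real $\om\in\mathcal R$ the operator $A_0(\om)$ is nonnegative, and $\|bA_0(\om_1)\|\le1/4$. For large $a$ and $n$, a smooth bump $g$ of width comparable to $a$ gives a unit vector $v\in\mathcal L$ with
\[
\|\nabla v\|_2^2\le n^2(R-a)^{-2}+Ca^{-2}\le1+3\epsilon .
\]
The probability measure $\dd\mu_v=\langle P(\rho)v,v\rangle\dd\rho$ assigns at most $e^{-cn}$ to $[0,1]$. Hence $\int_1^\infty(\rho^2-\om_2^2)\dd\mu_v\le5\epsilon$. By the Cauchy--Schwarz inequality, $\langle A_0(\om_2)v,v\rangle\ge1/(6\epsilon)>2/b$.

Further, $A_0(\om_2)\le C\,\mathbf 1_D(1-\Delta)^{-1}\mathbf 1_D$. The Kato--Seiler--Simon inequality $\|f(x)g(-\ii\nabla)\|_{\mathfrak S_d}\le C\|f\|_d\|g\|_d$ for Schatten norms \cite[Theorem 4.1]{Si05} shows that $A_0(\om_2)$ has at most $Cn$ eigenvalues above $1/b$. So we can fix $b'\in[b/2,b]$ with $\|(I-b'A_0(\om_2))^{-1}\|\le Cn$. By continuity, $\|b'A_0(\om)\|=1$ for some $\om\in(\om_1,\om_2)$. At this point $I-b'A_0(\om)$ is not invertible.

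\emph{Step 3. Homotopy.} Put $A_t=A_0+t(A-A_0)$ for $0\le t\le1$. Suppose that $v=b'A_t(\om)v$, where $\|v\|=1$ and $\om\in\mathcal R$. By (\ref{e AA0}),
\[
\int_1^\infty\frac{\om^2\,\dd\mu_v}{\rho^2-\om^2}=\frac1{b'}+O(e^{-cn}).
\]
The imaginary part of the left side is $\im\om^2\int_1^\infty\rho^2|\rho^2-\om^2|^{-2}\dd\mu_v$. The last integral is at least $|\int_1^\infty(\rho^2-\om^2)^{-1}\dd\mu_v|^2\ge c$. So $|\im\om|\le Ce^{-cn}$. Together with the bounds at $\om_1$ and $\om_2$, this shows that $I-b'A_t$ is invertible on $\partial\mathcal R$ for all $t$.

The total multiplicity of the points of non-invertibility of an analytic Fredholm family inside a contour is preserved under deformations that stay invertible on the contour \cite{GS71}. Hence $b'\mathbf 1_D$ has a resonance $\om\in\mathcal R$ with $|\im\om|\le Ce^{-cn}$.

The structure $B(x)=b'\mathbf 1_D(\alpha x/\re\om)$ has a resonance with frequency $\alpha$ and decay rate at most $C\alpha e^{-cn}$. Its mass is at most $Cn\alpha^{-d}$, and its diameter is at most $3n/\alpha$. So it belongs to $\A$ if $n=\lfloor c'M\rfloor$ with a small $c'=c'(d,b)$. \qed

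\section{Concluding remarks}

\noindent\textbf{1. The exponent.} Every step of the proof is effective, but the resulting $\kappa$ is large. Rings show that $\kappa\ge1$ in Theorem \ref{t main}. The argument leading to (\ref{e last}) shows the same for Theorem \ref{t amp}. We expect that for fixed $b$ every $\kappa>1$ is admissible when $M$ is large, which would make rings nearly optimal. This is not proved here.

\smallskip\noindent\textbf{2. The size and the sign.} In the lower bound, the constraint on the diameter is used only in Subsection \ref{ss final}, to control the factor $e^{\beta|z|}$ in $G_\om$. The sign of $B$ plays no role there. So the bound holds for all resonances in the lower half-plane of real $B$ with $|B|\le b$, $\|B\|_1\le m$ and $\diam\supp B\le\ell$. This includes structures made of holes.

\smallskip\noindent\textbf{3. Other integral constraints.} The iteration of Section \ref{s peaks} measures mass in $L^q$ with $q=(d+1)/2$. The $L^1$-norm is needed to find the first peak and to control the far field. For $r>(d+1)/2$ there are potentials in $L^r$ with positive eigenvalues \cite{IJ03}, so no analogue of Theorem \ref{t amp} can be expected. We leave the range $1<r\le(d+1)/2$ open.

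\section{Appendix: the proof of Lemma \ref{l carl}}

In this section $\|\cdot\|$, applied to functions, is the $L^2$-norm, and $\|v\|_\tau=\tau\|v\|+\|\nabla v\|$. Put
\[
P=e^\vphi(\Delta+r^2)e^{-\vphi}=(\Delta+r^2+|\nabla\vphi|^2)-(2\nabla\vphi\cdot\nabla+\Delta\vphi).
\]
Let $P_0$ be the same operator with $\He=0$. Its symbol is $p_0(\xi)=\tau^2-|\xi|^2-2\ii\eta\cdot\xi$. On the ball $|y|\le2$,
\begin{equation}\label{e PP0}
|(P-P_0)v|\le C\Lambda(\tau|v|+|\nabla v|).
\end{equation}

\emph{Step 1. An $L^2$-estimate.} We show that
\begin{equation}\label{e L2}
\|v\|_\tau\le C\|Pv\|\qquad\text{for } v\in W^{2,2} \text{ supported in } \{|y|\le2\}.
\end{equation}
The two parts of $P$ are symmetric and antisymmetric, respectively. Their commutator gives
\[
\frac14\|Pv\|^2\ge\int\He\nabla v\cdot\nabla\overline v+\He(\nabla\vphi)|v|^2\ge\int\He\nabla v\cdot\nabla\overline v+(\He(\eta)-C\Lambda^2\tau)|v|^2 .
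\]
For $|\xi|\le2\tau$, the distance from $\xi$ to the set in (\ref{e psc}) is at most $C\Lambda|p_0(\xi)|/\tau$. So $\He(\xi)+\He(\eta)\ge\tau^2-C\Lambda^2|p_0(\xi)|$ there. For $|\xi|\ge2\tau$ we have $|p_0(\xi)|\ge\tau|\xi|$. In both cases,
\[
\He(\xi)+\He(\eta)+C\Lambda^4\tau^{-2}|p_0(\xi)|^2\ge c\,(\tau^2+|\xi|^2).
\]
By Plancherel's theorem and (\ref{e PP0}),
\[
c\|v\|_\tau^2\le\|Pv\|^2+C\Lambda^2\tau\|v\|^2+C\Lambda^4\tau^{-2}\bigl(\|Pv\|^2+\Lambda^2\|v\|_\tau^2\bigr).
\]
Since $\tau\ge\Lambda^4$ and $\Lambda$ is large, (\ref{e L2}) follows.

\emph{Step 2. An embedding.} Put $\varrho=|p_0|+\tau$ and $\|v\|_\pm=\|\varrho^{\pm1/2}\widehat v\|$. We claim that
\begin{equation}\label{e emb}
\|v\|_{p'}\le C\tau^{-1/(2q)}(\ln\tau)^{1/2}\|v\|_+,\qquad \|v\|_-\le C\tau^{-1/(2q)}(\ln\tau)^{1/2}\|v\|_p .
\end{equation}
The second inequality is dual to the first. The Stein--Tomas theorem \cite{St93}, rescaled to the sphere $\rho\Sp$, reads
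\[
\Bigl\|\int_{\rho\Sp}e^{\ii y\cdot\xi}g(\xi)\,\dd\sigma(\xi)\Bigr\|_{p'}\le C\rho^{1/2-1/(2q)}\|g\|_{L^2(\rho\Sp)} .
\]
Integrate it over $\tau/2\le\rho\le2\tau$, and apply the Cauchy--Schwarz inequality with $\varrho\ge\tau(1+|\rho-\tau|)$. This gives (\ref{e emb}) for these frequencies. For the other frequencies $\varrho\ge c(\tau^2+|\xi|^2)$, and the Sobolev inequality $\|v\|_{p'}\le C\||\xi|^{1-1/(2q)}\widehat v\|$ suffices.

\emph{Step 3. A parametrix.} In view of (\ref{e emb}), it remains to prove that $\|v\|_+\le C\Lambda^2\|f\|_-$, where $v$ is supported in the unit ball and $f=Pv$. Define $w$ by $\widehat w=\overline{p_0}\,\widehat f/(|p_0|^2+\tau^2)$. Since $\tau^2+|\xi|^2\le C\tau\varrho$,
\begin{equation}\label{e w}
\|w\|_+\le C\|f\|_-,\qquad \|w\|_\tau+\|f-P_0w\|\le C\tau^{1/2}\|f\|_- .
\end{equation}
Let $\chi$ be a smooth cutoff that equals $1$ on the unit ball and is supported in $\{|y|\le2\}$. The function $v_1=v-\chi w$ satisfies
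\[
Pv_1=\chi(f-P_0w)-\chi(P-P_0)w-[P,\chi]w .
\]
By (\ref{e PP0}), (\ref{e w}) and (\ref{e L2}), $\|v_1\|_\tau\le C\Lambda\tau^{1/2}\|f\|_-$. The same bound then holds for $\|v\|_\tau$. Finally, $P_0(v-w)=(f-P_0w)-(P-P_0)v$, and therefore
\[
\|v-w\|_+\le C\tau^{-1/2}\bigl(\|P_0(v-w)\|+\tau\|v-w\|\bigr)\le C\Lambda^2\|f\|_- .
\]
Together with (\ref{e w}), this completes the proof. \qed

\end{document}
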